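# Collective Security in Multi-Agent Learning: What a Coalition of Strangers Can Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent that observes only its own actions and payoffs can ask two things of a learning algorithm: *security* when nobody else uses it, and *efficiency* when everybody does. We study the cases in between, in which $k$ agents who do not know of one another use the algorithm and the rest behave arbitrarily. Take any payoff vector above their maximin values that these $k$ agents could have guaranteed by planning together with knowledge of the game, though without a shared secret random source. An agent's *share* is the fraction of its promised gain that it actually receives.

We construct one satisficing algorithm under which the long-run shares are nonnegative and sum to at least one. This holds for every such group and vector, in every finite game with deterministic payoffs in $[0,1]$. The bound is exact: no guarantee that holds in all games, uniformly over the other agents' strategies, can exclude any nonnegative share vector that sums to one. The same algorithm secures the mixed-strategy maximin value, and it is weakly Pareto efficient in self play in all these games. The agents must start at the same time. The guarantees are asymptotic, and the construction is far too slow for practical use.

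## 1 Introduction

The designer of a learning algorithm rarely controls who else will use it. Crandall and Goodrich [7] argued that a robust algorithm should therefore be both secure and efficient. They sought these properties in *minimal information environments*, where an agent sees nothing but its own actions and payoffs. Their algorithm, SALT, aims at the pure-strategy maximin value, and its efficiency is supported by experiments. They remarked that securing the mixed-strategy value seems to come at the expense of efficiency.

Security concerns one user of an algorithm, and efficiency concerns a population made up entirely of users. Neither promises any cooperation among five users in a population of six. The missing case is visible in the analysis of [7], which identifies three ways for satisficing agents to lock onto a behavior. One agent can do so alone, all agents can do so together, or a proper subset can *collude*. Collusion is treated there as an obstacle. We ask whether it can be made into a guarantee: *what can an algorithm promise to whichever agents happen to use it, regardless of what the others do?*

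The question is difficult for three reasons. First, a user does not know who the other users are, and it can reach them only through payoffs that outsiders also influence. Second, outsiders can reward an experiment briefly, lure a user away from a real partner, and then withdraw the reward. Third, the promise must hold for all groups of users at once, and overlapping groups have conflicting claims.

Let $v_i$ be agent $i$'s mixed-strategy maximin value, and let $\bar r_i^T$ be its average payoff over $T$ episodes. We present an algorithm called SIP (*Satisficing with Invading Plans*). In every finite game with deterministic payoffs in $[0,1]$, and for agents that start together, it has three properties:

1. It is *secure*: $\liminf_T \bar r_i^T\ge v_i$ almost surely against all associates.
2. It is *collectively secure*. Suppose that the members of a set $S$ use SIP, and that by planning together they could have guaranteed payoffs $w_i>v_i$. Then, whatever the other agents do,
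$$\liminf_{T\to\infty}\ \sum_{i\in S}\frac{\bar r_i^T-v_i}{w_i-v_i}\ \ge\ 1\qquad\text{almost surely.}\tag{1}$$
3. It is *efficient*: in self play, average payoffs approach the weak Pareto boundary of the convex hull of the game's payoffs. No genericity or interdependence condition is needed.

The main result is the second property, together with a converse. Inequality (1) implies that no group of $k$ users could have multiplied every member's gain by more than $k$. Among guarantees that hold in all games and uniformly over the outsiders' strategies, we show that (1) and individual security are the strongest possible lower bounds on shares. This is so even for algorithms that know $k$ and make no attempt at efficiency.

Section 2 gives definitions and discusses related work. Section 3 describes the search at the center of SIP, and Section 4 analyzes it. Section 5 defines SIP. Section 6 proves the three properties and the converse, and Section 7 concludes.

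## 2 Background and Related Literature

### 2.1 Terms and Definitions

A *matrix game* consists of a finite set $I$ of $N$ agents, action sets $A_i=\{1,\dots,m_i\}$, and payoff functions $r_i:A\to[0,1]$, where $A=\prod_i A_i$. It is played in episodes $t=1,2,\dots$. We write $r_i^t$ for agent $i$'s payoff in episode $t$, and $\bar r^T$ for the vector of average payoffs through episode $T$. The *maximin value* of agent $i$ is
$$v_i=\max_{\pi_i}\min_{\mathbf a_{-i}} r_i(\pi_i,\mathbf a_{-i}),$$
where $\pi_i$ ranges over mixed strategies.

A *learning algorithm* chooses actions using only $m_i$, the agent's own past actions and payoffs, and private random numbers. It is not told $N$, the agent's index, or who else uses it.

A *coalition* is a nonempty set $S\subseteq I$, and the agents not in $S$ are its *outsiders*. An *outsider strategy* is any randomized rule that chooses the outsiders' joint action from the past joint actions of all agents. It may depend on the game and on the members' algorithm. In particular, some outsiders may run that algorithm themselves.

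A *protocol* of length $L$ is a rule by which one agent chooses mixed actions for $L$ episodes, given its own actions and payoffs within those episodes. Different agents randomize independently.

**Definition 1.** *(Guarantee) A coalition $S$ can guarantee $w\in\mathbb R^S$ if, for every $\varepsilon>0$, there are protocols $(\sigma_i)_{i\in S}$ of a common length that give each $i\in S$ an expected average payoff of at least $w_i-\varepsilon$ against every outsider strategy.*

These protocols may be designed jointly with full knowledge of the game. They may mix, take turns, and signal through payoffs.

**Definition 2.** *(Prospect, Share) A prospect of $S$ is a vector $w$ that $S$ can guarantee and that satisfies $w_i>v_i$ for all $i\in S$. The share of member $i$ at time $T$ is*
$$s_i^T=\frac{\bar r_i^T-v_i}{w_i-v_i}.$$

Shares do not depend on the unit or origin of any agent's payoffs.

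### 2.2 Measures of Solution Quality

We use the uniform notion of convergence from approachability theory [4]. For a fixed game and coalition, write $X^T\lesssim0$ if for every $\varepsilon>0$ there is a $T_0$ such that, under every outsider strategy,
$$\Pr\left(X^T\le\varepsilon\text{ for all }T\ge T_0\right)\ge1-\varepsilon.$$
This implies $\limsup_T X^T\le0$ almost surely. All distances below are in the maximum norm.

**Definition 3.** *(Secure) An algorithm is secure if $v_i-\bar r_i^T\lesssim0$ in every game in which agent $i$ uses it, all other agents being outsiders.*

Let $F$ be the convex hull of $\{r(\mathbf a):\mathbf a\in A\}$, and let
$$\operatorname{gap}(x)=\max_{y\in F}\min_{i\in I}\,(y_i-x_i).$$
A point of $F$ has nonnegative gap, and it is weakly Pareto efficient exactly when its gap is zero.

**Definition 4.** *(Efficient) An algorithm is efficient if $\operatorname{gap}(\bar r^T)\to0$ almost surely in every game in which all agents use it.*

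Both definitions strengthen those of [7], where the benchmarks are pure strategies and pure joint actions.

**Definition 5.** *(Collectively Secure) An algorithm secures a closed set $K\subseteq\mathbb R^k$ if $\operatorname{dist}(s^T,K)\lesssim0$ for every game, every coalition of $k$ agents that use it, and every prospect of that coalition. It is collectively secure if, for every $k\ge2$, it secures*
$$K_k=\Big\{s\in\mathbb R^k:\ s_i\ge0\text{ for all }i,\ \ \sum_i s_i\ge1\Big\}.$$

Definition 1 does not give the coalition a shared secret random source, because no positive share of the resulting benchmark could be secured. To see this, let two members choose from $\{0,1,\text{safe}\}$ and one outsider from $\{0,1\}$. Both members receive $1/3$ if either plays safe. Otherwise both receive $1$ if $a_1=a_2\ne a_3$, and $0$ if not. Then $v_1=v_2=1/3$, and a secret coin would guarantee $1/2$. However, the actions of two learners are independent given the past joint actions. Since $\min\{pq,(1-p)(1-q)\}\le1/4$ for all probabilities $p,q$, the outsider can hold them to $1/3$.

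### 2.3 Related Literature

We discuss four lines of work and then the sources of our techniques.

*Payoff-based learning.* Aspiration-based rules were studied by Karandikar *et al.* [13] and developed in [7]. Exp3 [2] secures the mixed maximin value, but no-regret learners defect in the prisoner's dilemma, where their shares tend to zero. Approximate efficiency in self play has been obtained for generic two-player games [1], for interdependent games [17], and with one bit of explicit communication [14]. Pradelski and Young [20] select efficient equilibria. These efficiency results assume that every agent follows the rule. Shah and Marden [21] show that, for any algorithm with minimal information, a single deviant can defeat welfare maximization, including maximization of the remaining agents' welfare. Our results identify a joint guarantee that survives any number of deviants.

*Criteria for mixed populations.* Powers and Shoham [19] and Chakraborty and Stone [5] combine security with good behavior in self play and against a target class of opponents. The criterion closest to ours is due to Vu, Powers, and Shoham [23]. Their users achieve a joint best response against stationary or bounded-memory opponents. Against unrestricted opponents, their criterion asks only for individual security.

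*Byzantine agents.* Robust learning has been studied for teams with a common reward [15, 22]. Lucier [16] gives welfare bounds for regret-minimizing bidders in combinatorial auctions when Byzantine bidders do not overbid. We know of no earlier algorithm for minimal information environments that promises groups of users more than individual security in all general-sum games against arbitrary outsiders.

*The core.* Comparing an outcome with what a coalition can guarantee is the idea behind Aumann's $\alpha$-core [3]. Multiplicative and randomized relaxations of the core have been studied for hedonic games [8] and committee selection [6]. Hamed and Shamma [10] give dynamics by which communicating agents reach a nonempty core. In these terms, (1) gives a factor-$k$ approximate core condition that each coalition of $k$ users enforces without help from anyone else.

Several ingredients of our construction are borrowed. The acceptance test in Section 3 is the Metropolis rule [18]. Bounding a time average by the logarithmic growth of a population is a standard argument for the replicator dynamic [12]. The conference in Section 5 combines communication through play [11] with the way discontent spreads through payoffs in [17].

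## 3 The Lane Search

Suppose that a coalition has a plan that pays all of its members whenever they all follow it. Outsiders cannot make this plan fail. They can, however, make other plans appear to succeed, much as an opponent "pumps" the S-algorithm in [7]. An agent cannot tell the two kinds of success apart.

We therefore let each agent hold many plans, each in its own portion of time. A plan spreads at a rate proportional to the time in which it is already paying. To make a false plan spread quickly, outsiders must then pay for it on a large scale.

The search has a *level* $\ell\ge3$, which determines the following objects.

**Offers.** Let $\Sigma_\ell$ be the finite set of protocols that have length at most $\ell$, use actions in $\{1,\dots,\ell\}$, read payoffs only after truncation to $\ell$ binary places, and use probabilities that are multiples of $2^{-\ell}$. An agent told to play an action it does not have plays action 1. Note that $\Sigma_\ell\subseteq\Sigma_{\ell+1}$. An *offer* is a protocol in $\Sigma_\ell$ together with a *target* in $\{0,1/\ell,\dots,1\}$. We list the $Q$ offers in order of nonincreasing target.

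**Plans.** Each agent draws a *name* from $\{1,\dots,\ell\}$. A *plan* assigns an offer to every name and carries a *copy number* in $\{1,\dots,\ell\}$. Copy numbers play no role until Section 5. There are $P=\ell Q^\ell\ge\ell^2$ plans. We write $u_i(f)$ for the target that plan $f$ assigns to agent $i$'s name.

**Lanes.** Put
$$D=\ell P,\qquad H=D^3,\qquad\Gamma=\{0,1/D,\dots,(D-1)/D\}.$$
Let $\Omega$ be the set of triples $(f,\theta,\beta)$, where $f$ is a plan and $\theta,\beta\in\Gamma$. The search has $H$ *generations*. The *lanes* of generation $g$ are the words in $\Omega^{g-1}$, and the *children* of lane $\lambda$ are the words $\lambda\omega$ with $\omega\in\Omega$.

Each lane of generation $g$ is given $|\Omega|^{H-g}$ time *slots*, in a fixed order. Thus all generations have the same number of slots, and there are $M_\ell=H|\Omega|^{H-1}$ slots in total. This timetable depends only on $\ell$, so it is common to all users. The content of a lane is private: for each agent, the lane either holds a plan or is *vacant*.

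Every slot ends with a *verdict* for each agent, either satisfied or unsatisfied. Section 5 says how verdicts are reached. For now we require only that an agent with aspiration level 0 is satisfied, so that the list of offers in Algorithm 1 is never exhausted.

> 1. Draw a name uniformly at random. Let the *fallback* be the first offer in the list. Leave the single lane of generation 1 vacant.
> 2. For $g=1,\dots,H$, with $b_i$ denoting the target of the fallback:
>
>    **A.** Go through the slots of generation $g$. The *current offer* is the one that the lane's plan assigns to the agent's name, or the fallback if the lane is vacant. Its target is the agent's *aspiration level*. Record the verdict of each slot.
>
>    **B.** Vacate every lane that had an unsatisfied slot. Let $y_i(f)$ be the fraction of lanes that now hold plan $f$.
>
>    **C.** For each lane $\lambda$, let $u$ be the agent's target under the plan in $\lambda$, or $u=b_i$ if $\lambda$ is vacant. For each $\omega=(f,\theta,\beta)$, install $f$ in the child $\lambda\omega$ if
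>    $$\theta\le y_i(f)\qquad\text{and}\qquad u_i(f)-b_i\ge\beta\,(u-b_i).$$
>    Otherwise the child inherits the content of $\lambda$.
>
>    **D.** If a slot that used the fallback was unsatisfied, replace the fallback by the next offer in the list.

Algorithm 1: The lane search for agent $i$.

One may think of $\omega$ as a public random signal. The agents have no such signal, so they play out all of its possible values. Outsiders know the timetable, but their conduct in a lane affects all of its children together.

## 4 Properties of the Lane Search

Both results in this section are deterministic. We use two facts throughout. First, every plan that agent $i$ holds has target at least $b_i$, since this is true when the plan is installed and $b_i$ never increases. Second, for $x\in[0,1]$,
$$\max\{x,1/D\}\ \le\ \frac{|\{\theta\in\Gamma:\theta\le x\}|}{D}\ \le\ x+1/D.\tag{2}$$

### 4.1 Aspirations Are Usually Met

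**Lemma 1.** *Whatever the verdicts, an agent is unsatisfied in at most a fraction $3/\ell$ of the slots.*

*Proof.* By (2), step C installs a plan in at most a fraction
$$\frac1P\sum_f\Big(y_i(f)+\frac1D\Big)\le\frac1P+\frac1D\le\frac2\ell$$
of the children. The fraction of occupied lanes starts at zero and is never negative. Hence the fractions vacated in step B sum to at most $2H/\ell$ over all generations. Every unsatisfied slot either belongs to a lane that loses its plan in step B or uses the fallback. The latter happens in at most $Q\le H/\ell$ generations. □

### 4.2 Aspirations Are Collectively High

The next lemma is the central step. If the members' aspiration levels were too low, a reliable joint plan would spread exponentially. It cannot do so for long, because it can occupy at most all of the lanes.

**Lemma 2.** *Let the $k\le\ell/2$ members of $S$ run the search together. Let $e$ be a plan, and write $u_i=u_i(e)$. For each $i\in S$, let $o_i$ be an offer with target $v_i'<u_i$. Suppose that*

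*(a) all members are satisfied in every slot whose lane holds $e$ for all of them, and*

*(b) member $i$ is satisfied in every slot in which it uses $o_i$ as its fallback.*

*Then the members' mean aspiration levels $\bar\alpha_i$ over the search satisfy $\bar\alpha_i\ge v_i'$ and*
$$\sum_{i\in S}\frac{\bar\alpha_i-v_i'}{u_i-v_i'}\ \ge\ 1-\frac{6k}{\ell}.$$
*The bound $\bar\alpha_i\ge v_i'$ requires only (b) for agent $i$.*

*Proof.* By (b), the fallback never moves past $o_i$. Every aspiration level is therefore at least $b_i\ge v_i'$.

Call a lane *full* if it holds $e$ for every member, and let $z_g$ be the fraction of full lanes in generation $g$. Step C of the last generation defines $z_{H+1}$. Consider a generation $g$ in which $b_i<u_i$ for all $i\in S$, and write $z=z_g$. By (a), step B vacates no full lane, so $y_i(e)\ge z$. Define
$$\rho_i(f)=\frac{u_i(f)-b_i}{u_i-b_i},\qquad X_g=\sum_{i\in S}\sum_f y_i(f)\rho_i(f).$$
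Here $\rho_i(e)=1$, and $\rho_i(f)\ge0$ whenever $y_i(f)>0$.

*Losses.* The child $(f,\theta,\beta)$ of a full lane is full unless $f\ne e$ and some member installs $f$. Member $i$ does so when $\theta\le y_i(f)$ and $\beta\le\rho_i(f)$. By (2), this holds for at most a fraction $y_i(f)\min\{1,\rho_i(f)\}+2/D$ of the pairs $(\theta,\beta)$. Sum over $i$, average over $f$, and use $P/D=1/\ell$. The children that have a full parent but are not full then make up at most a fraction
$$\frac zP\Big(\kappa+\frac{2k}\ell\Big),\qquad\text{where }\ \kappa=\sum_{i\in S}\sum_{f\ne e}y_i(f)\min\{1,\rho_i(f)\},$$
of all children.

*Gains.* Consider the children $(e,\theta,\beta)$ with $\theta\le z$. These pass the first test of step C for every member. By (2), such $\theta$ make up at least a fraction $\max\{z,1/D\}$ of $\Gamma$. Member $i$ refuses to install $e$ only if the parent holds a plan $f$ with $\beta\rho_i(f)>1$. By (2) again, the fraction of pairs $(\lambda,\beta)$ at which some member refuses is at most
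$$\mu=\sum_{i\in S}\ \sum_{f:\,\rho_i(f)>1}y_i(f)\Big(1-\frac1{\rho_i(f)}\Big).$$
So for at least a fraction $(1-z-\mu)_+$ of these pairs, the parent is not full and the child is. Combining gains and losses,
$$z_{g+1}\ge z+\frac1P\Big[\max\{z,1/D\}\,(1-z-\mu)_+-z\Big(\kappa+\frac{2k}\ell\Big)\Big].\tag{3}$$

*Growth rate.* For $\rho>1$ we have $1+(1-1/\rho)\le\rho$. The terms of $X_g$ with $f\ne e$ therefore sum to at least $\kappa+\mu$. The terms with $f=e$ sum to at least $z$. Hence
$$z+\kappa+\mu\le X_g.\tag{4}$$
In words, everything that obstructs the spread of $e$ is paid for in the members' aspiration levels.

Let $Z_g=z_g+1/(\ell D)$. Then $z\le Z_g$, and
$$\max\{z,1/D\}\ge(1-1/\ell)z+1/(\ell D)\ge(1-1/\ell)Z_g.$$
So (3) gives $Z_{g+1}\ge Z_g(1+d/P)$, where, by (4),
$$d=\Big(1-\frac1\ell\Big)(1-z-\mu)_+-\kappa-\frac{2k}\ell\ \ge\ 1-X_g-\frac{2k+1}\ell.$$
Since $\kappa\le k$, we have $|d|\le k+1\le\ell$. Thus $|d|/P\le1/2$ and $d^2/P\le(k+1)/\ell$. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain
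$$P\ln\frac{Z_{g+1}}{Z_g}\ \ge\ 1-X_g-\frac{5k}\ell.\tag{5}$$

*Summation.* Divide the generations into at most $kQ$ intervals, on each of which all members' fallbacks are constant. Let $J$ be such an interval, and let $a_i\ge b_i$ be member $i$'s mean aspiration level over $J$. We claim that
$$\sum_{i\in S}\frac{a_i-v_i'}{u_i-v_i'}\ \ge\ 1-\frac{5k}\ell-\frac{P\ln(2\ell D)}{|J|}.\tag{6}$$
All terms on the left are nonnegative, so (6) holds if $a_i\ge u_i$ for some $i$.

Otherwise $v_i'\le b_i\le a_i<u_i$ for every $i$, and (5) applies throughout $J$. Member $i$'s mean aspiration level in generation $g$ is at least $b_i+\sum_f y_i(f)(u_i(f)-b_i)$, because the plans removed in step B had targets of at least $b_i$. Therefore
$$\sum_{i\in S}\frac{a_i-v_i'}{u_i-v_i'}\ \ge\ \sum_{i\in S}\frac{a_i-b_i}{u_i-b_i}\ \ge\ \frac1{|J|}\sum_{g\in J}X_g.$$
Now sum (5) over $J$. The left side telescopes, and $1/(\ell D)\le Z_g\le2$ for all $g$. This proves (6).

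Finally, average (6) over the intervals with weights $|J|/H$. Since $Q\le P$ and $\ln(2\ell D)\le D$, the last term contributes at most $kP^2D/D^3=k/\ell^2$. □

The search never uses $k$, $S$, or $e$. Lemma 2 thus holds for all coalitions simultaneously.

## 5 Satisficing with Invading Plans (SIP)

The lane search makes no attempt at efficiency. A natural remedy is to run it briefly, agree on an efficient deal that improves on the result, and play the deal while it pays. This can destroy collective security. A member whose aspiration level was low may be kept content with the deal, while its partners lose their payoffs and can no longer recruit it.

SIP instead keeps the search running at all times. Most plans are only auditioned, and the deal is played in their place. Plans with copy number 1, which we call *firm*, are always played in full. In self play, symmetry among the copies keeps firm plans rare. Against outsiders, Lemma 2 needs only one reliable plan, and a firm plan supplies it.

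### 5.1 Slots and Verdicts

A slot at level $\ell$ consists of an *audition* of $B_\ell=\ell!\,M_\ell$ episodes followed by a *performance* of $(\ell-1)B_\ell$ episodes. A *run* is one complete search, begun from step 1 of Algorithm 1. Its length is $R_\ell=\ell B_\ell M_\ell$.

To *play an offer* during an audition or performance means to execute its protocol repeatedly, restarting it afresh each time. An agent is either *trusting* or *wary*, and it acts as in Algorithm 2.

> Play action 1 during era 1. In each era $n=2,3,\dots$:
>
> 1. Hold a conference (Section 5.3) to obtain the agent's part of a *deal*, which is a list of $n$ actions. Become trusting, and set the *deficit* to zero.
> 2. Carry out the runs of era $n$ (Section 5.2). In each slot at level $\ell$:
>
>    **A.** In the audition, play the current offer.
>
>    **B.** In the performance, play the current offer if wary or if the lane holds a firm plan. Otherwise play the deal repeatedly, starting from its first action.
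>
>    **C.** Truncate payoffs to $\ell$ binary places. Average them over the audition if trusting, and over the whole slot if wary. The verdict is satisfied exactly when this average is at least the aspiration level.
>
>    **D.** Add to the deficit the slot's length times the aspiration level, minus the total payoff in the slot. If the deficit exceeds $t/\sqrt n$, where $t$ is the current episode, become wary for the rest of the era.

Algorithm 2: SIP.

We call step D the *audit*.

### 5.2 The Timetable

Era $n\ge2$ consists of a conference, whose length $E_n$ depends only on $n$, followed by *cycles*. Let $W_n=\prod_{\ell=n+1}^{2n}R_\ell$. A cycle spends $W_n$ episodes on runs at each of the levels $n+1,\dots,2n$, so its length is $C_n=nW_n$. Using a window of levels makes consecutive eras similar. Since $\ell>n$, the length of every performance is a multiple of $n$.

Era $n$ ends at episode $t_n$. We set $t_1=(E_2+C_2)^4$, and give era $n$ the least positive number of cycles for which
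$$t_n\ge n\,t_{n-1}\qquad\text{and}\qquad t_n\ge(E_{n+1}+C_{n+1})^4.$$
If episode $T$ lies in era $n\ge3$, it follows that:

- **(T1)** The eras before era $n-1$ occupy at most $T/(n-1)$ episodes.
- **(T2)** Every conference and cycle begun by episode $T$ has length at most $T^{1/4}$.
- **(T3)** $T\ge n^4$, and hence $T^{3/4}\le T/n$.

### 5.3 Determining the Deal

The conference is built from *polls*. Each agent enters a poll with a bit. The poll has $n^2$ trials of two episodes each. In the first episode of a trial, every agent plays uniformly at random. In the second, an agent with bit 0 repeats its action, and an agent with bit 1 draws a fresh uniform action. An agent whose two payoffs differ sets its bit to 1. Its final bit is its *result*.

The conference of era $n$ has three steps.

1. Each agent draws a *label* uniformly from $\{1,\dots,2^n\}$ and plays uniformly at random for $n$ episodes.
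2. Each agent forms a *report* of fixed length $O(n^2)$. The report consists of a 1, the agent's $n$ actions (the last $n$ binary digits of each), and its $n$ payoffs truncated to $2n$ binary places.
3. A poll is held for every label and every position in a report. An agent enters with bit 1 exactly when the label is its own and its report has a 1 in that position.

Each agent reads its results as a list of reports and tries to assemble them into a complete payoff table $\tilde r$, with agents ordered by label. If it cannot, or if the table does not contain its own label and action set, its part of the deal is action 1 throughout.

Otherwise it computes a forecast. Let $\gamma_\ell$ be the expected vector of mean aspiration levels in a level-$\ell$ run of self play, in the game $\tilde r$, when all agents remain trusting. The verdicts in such a run depend only on the auditions. So $\gamma_\ell$ does not depend on the deal, and it depends on payoffs only through their first $\ell$ binary places. The forecast is
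$$\xi_n=\frac1n\sum_{\ell=n+1}^{2n}\gamma_\ell.$$
The deal is the lexicographically first list of joint actions $(\mathbf a^1,\dots,\mathbf a^n)$ that maximizes
$$\min_i\Big(\frac1n\sum_{h=1}^n\tilde r_i(\mathbf a^h)-\xi_{n,i}\Big).$$

Outsiders can corrupt a conference completely. The security proofs below assume nothing about its outcome.

## 6 Properties of SIP

We will use the following case of Azuma's inequality. Fix disjoint intervals of episodes in $[1,T]$, each of length at most $T^{1/4}$. Let $Y_j$ be determined by the end of interval $j$, with $|Y_j|$ at most that interval's length. The squared lengths sum to at most $T^{5/4}$, so
$$\Pr\Big(\Big|\sum_j\big(Y_j-\mathbb E[Y_j\mid\text{history before interval }j]\big)\Big|>T^{3/4}\Big)\le2e^{-T^{1/4}/8}.\tag{7}$$
Histories here include all private random choices already made. The right side is summable over $T$.

### 6.1 Security and Collective Security

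We first show that an agent's payoffs keep up with its aspirations. Let $\alpha_i^t$ be its aspiration level in episode $t$, with $\alpha_i^t=0$ outside runs.

**Lemma 3.** *If agent $i$ uses SIP and $T$ lies in era $n\ge3$, then on every history*
$$\sum_{t\le T}(\alpha_i^t-r_i^t)\le c\,T/\sqrt n,$$
*where $c$ is an absolute constant.*

*Proof.* By (T1), it suffices to bound the contribution of each era $j\in\{n-1,n\}$ up to time $T$. The conference contributes at most zero. By the audit, the slots in which the agent is trusting contribute at most $T/\sqrt j$ plus the length of one slot.

Once the agent is wary, each satisfied slot contributes at most zero. By Lemma 1, each complete run then contributes at most $3/j$ times its length. The wary period contains at most two incomplete runs. By (T2), the era contributes at most $T/\sqrt j+3T/j+3T^{1/4}$, and (T3) completes the proof. □

Next we verify the hypotheses of Lemma 2. Fix a game and a coalition $S$ of $k$ users of SIP. Let $\varphi$ be one of the functions
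$$\varphi(x)=x_i-v_i\quad(i\in S),\qquad\text{or}\qquad\varphi(x)=\sum_{i\in S}\frac{x_i-v_i}{w_i-v_i}-1\quad(w\text{ a prospect of }S).\tag{8}$$
Each is affine, nondecreasing, and bounded on $[0,1]^S$.

**Lemma 4.** *There are numbers $\delta_\ell\to0$, independent of the outsider strategy, such that the vector $\bar\alpha$ of mean aspiration levels in any run at level $\ell$ satisfies*
$$\mathbb E[\varphi(\bar\alpha)\mid\text{history before the run}]\ge-\delta_\ell.$$

*Proof.* Consider the second kind of function. Fix $\varepsilon>0$ with $6\varepsilon<\min_i(w_i-v_i)$, and take protocols $\sigma_i$ of a common length that guarantee $w$ to within $\varepsilon/2$.

The game has finitely many payoff values, so truncation to enough places distinguishes them. Rounding the protocols' probabilities finely enough changes the distribution of play by at most $\varepsilon/2$ in total variation, under every outsider strategy. We may therefore assume that the $\sigma_i$ lie in some $\Sigma_{\ell_0}$ and guarantee $w$ to within $\varepsilon$. Enlarging $\ell_0$, we may also take one-episode protocols $\tau_i\in\Sigma_{\ell_0}$ that give agent $i$ at least $v_i-\varepsilon$ in expectation against all associates.

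Let $\ell\ge\max\{\ell_0,1/\varepsilon,2k\}$. Obtain $u_i$ from $w_i-2\varepsilon$, and $v_i'$ from $\max\{0,v_i-2\varepsilon\}$, by rounding down to multiples of $1/\ell$. Then
$$|u_i-w_i|\le3\varepsilon,\qquad|v_i'-v_i|\le3\varepsilon,\qquad u_i-v_i'\ge(w_i-v_i)/2.\tag{9}$$
Put $o_i=(\tau_i,v_i')$. With probability at least $1-k^2/\ell$, the members draw distinct names. In that case, fix a firm plan $e$ that assigns $(\sigma_i,u_i)$ to the name of each member $i$.

Suppose that a slot's lane holds $e$ for all members. Because $e$ is firm, they execute the $\sigma_i$ in step throughout both parts of the slot, whether they are trusting or wary. Each part contains at least $M_\ell$ repetitions. Given the past, each repetition gives member $i$ an expected average truncated payoff of at least
$$w_i-\varepsilon-2^{-\ell}\ge u_i+\varepsilon/2.$$
By the Azuma–Hoeffding inequality, the average over a given part falls below $u_i$ with probability at most $e^{-\varepsilon^2M_\ell/2}$. The same bound holds, with target $v_i'$, for any part in which agent $i$ plays $o_i$. A verdict uses only parts in which the agent plays its current offer.

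Thus the hypotheses of Lemma 2 hold except with probability
$$k^2/\ell+4kM_\ell\,e^{-\varepsilon^2M_\ell/2},$$
which tends to zero as $\ell\to\infty$. When they hold, Lemma 2 and (9) give $\varphi(\bar\alpha)\ge-6k/\ell-c'\varepsilon$, where $c'$ depends only on $v$ and $w$. Since $\varphi$ is bounded and $\varepsilon$ is arbitrary, the claim follows.

For the first kind of function, use the same argument with $o_i$ alone and the bound $\bar\alpha_i\ge v_i'$. No prospect is needed. □

**Theorem 1.** *SIP is secure and collectively secure.*

*Proof.* Fix $\varphi$ as in (8). Apply (7) to the runs completed by episode $T$. Take $Y_j$ to be the length of run $j$ times its value of $\varphi(\bar\alpha)$, divided by a bound on $|\varphi|$.

The fraction of the first $T$ episodes that lie outside completed runs tends to zero. So does the fraction spent in runs below any fixed level. By Lemma 4, and since $\varphi$ is affine, there is a deterministic sequence $\eta_T\to0$ such that
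$$\varphi\Big(\frac1T\sum_{t\le T}\alpha^t\Big)\ge-\eta_T$$
except with probability $2e^{-T^{1/4}/8}$. Neither bound depends on the outsider strategy. Since $\varphi$ is affine and nondecreasing, Lemma 3 and a union bound over $T\ge T_0$ give $-\varphi(\bar r^T)\lesssim0$.

The first kind of function, with $S=\{i\}$, gives security. For a coalition with a prospect, the two kinds give $-s_i^T\lesssim0$ for all $i\in S$ and $1-\sum_i s_i^T\lesssim0$. Together these imply $\operatorname{dist}(s^T,K_k)\lesssim0$. □

### 6.2 Efficiency

Say that agent $j$ *influences* agent $i\ne j$ if $r_i(\mathbf a)\ne r_i(\mathbf a')$ for two joint actions that differ only in $j$'s action. A game is *connected* if this directed graph is strongly connected. A one-agent game counts as connected. A conference *succeeds* if the labels are distinct and every agent assembles the true payoff table, truncated to $2n$ places. The following lemma is proved in Appendix A.

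**Lemma 5.** *In self play in a connected game, the probability that the conference of era $n$ fails is summable over $n$.*

**Theorem 2.** *SIP is efficient.*

*Proof.* The influence graph has a strongly connected component that no agent outside it influences. The payoffs of its members depend only on their own joint action, so they are in self play in a connected game. The gap of $\bar r^T$ in the whole game is at most the gap of its restriction in this smaller game. We may therefore assume that the game is connected. Below, constants in $O(\cdot)$ depend on the game, and vector inequalities hold in each coordinate.

*The forecast moves slowly.* Let $\xi_n$ be the forecast for the true game, which is what all agents compute after a successful conference. Put
$$x_n=\xi_n+\operatorname{gap}(\xi_n)\mathbf 1,$$
so that $\operatorname{gap}(x_n)=0$. The function $\operatorname{gap}$ is nonincreasing and 1-Lipschitz. The uniform distributions on $\{n+1,\dots,2n\}$ and $\{n+2,\dots,2n+2\}$ are at total variation distance $2/(n+1)$. Hence $\|\xi_{n+1}-\xi_n\|\le2/n$, and
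$$\|x_{n+1}-x_n\|\le4/n.\tag{10}$$

*The forecast is nearly feasible.* Consider a run in which all agents remain trusting. By Lemma 1, each agent's mean aspiration level exceeds its mean audition payoff by at most $3/\ell$. The vector of mean audition payoffs lies in $F$. Taking expectations and averaging over levels gives $\operatorname{gap}(\xi_n)\ge-3/n$, that is,
$$x_n\ge\xi_n-(3/n)\mathbf 1.\tag{11}$$
Some point of $F$ is at least $x_n$, and every point of $F$ is within $|A|/n$ of the average payoff of a list of $n$ joint actions. So after a successful conference, the agents share a deal whose average payoff is at least $x_n-O(1/n)$.

*Firm plans are rare.* Condition on a successful conference, and consider era $n$ with the audit switched off. A permutation of the copy numbers acts on plans, on $\Omega$, and on lanes, and it leaves offers unchanged. Given the agents' states at the start of a generation, the verdict vectors of its slots are independent, with distributions that depend only on the current offers. Steps B–D of Algorithm 1 commute with the permutation.

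By induction on the generation, the joint distribution of the agents' states is invariant under the permutation. The expected fraction of an agent's lanes holding a given copy number is therefore the same for all $\ell$ copy numbers. In particular, the expected fraction holding a firm plan is at most $1/\ell$.

All agents play the deal except during auditions and in slots where some agent holds a firm plan. These exceptions occupy an expected fraction at most $(N+1)/n$ of a cycle. Given the past, each cycle thus has expected average payoff at least $x_n-O(1/n)$. Its expected average aspiration vector is exactly $\xi_n$.

*The audit is not triggered.* For $T$ in era $n$, let $T'$ be the number of episodes of that era, up to $T$, that follow the conference. Apply (7) to each agent's payoffs and aspiration levels in the era's completed cycles, and use (T2) and (T3). Except with a probability that is summable over $n$, the totals over these $T'$ episodes satisfy
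$$\text{payoff}\ge T'x_n-O(T/n),\qquad\text{aspiration}\le T'\xi_n+O(T/n)\tag{12}$$
for every $T$ in the era. By (11), every deficit is then at most $O(T/n)$, which is below $T/\sqrt n$ for large $n$.

Couple the processes with and without the audit by using the same random numbers. They agree until some agent becomes wary. For large $n$, they therefore agree throughout the era whenever (12) holds.

By Lemma 5 and the Borel–Cantelli lemma, (12) almost surely holds for SIP itself in all but finitely many eras. For $T$ in a late era $n$, apply (12) to eras $n-1$ and $n$, and use (10) and (T1)–(T3). This gives $\bar r^T\ge x_n-O(1/n)$. Hence $0\le\operatorname{gap}(\bar r^T)\le O(1/n)$. □

If the outsiders of a coalition of users play fixed pure actions, Theorem 2 applies to the game that remains. The coalition is then weakly Pareto efficient in that game.

### 6.3 The Limits of Collective Security

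One might hope to raise the sum in (1), or to promise a positive share to every member. Both are impossible in the sense of Definition 5.

**Theorem 3.** *Let $k\ge2$. If a learning algorithm secures a closed set $K\subseteq\mathbb R^k$, then $K$ contains every $p\ge0$ with $\sum_i p_i=1$. This remains true if the $k$ members use different algorithms, designed together with knowledge of $k$.*

*Proof.* Fix such a $p$, a number $\varepsilon\in(0,1/2)$, and an integer $m\ge2/\varepsilon$. For each $\mathbf a^*\in\{1,\dots,m\}^k$, define a game with members $1,\dots,k$, each having $m$ actions, and one outsider. The outsider chooses $j\in\{1,\dots,k\}$ and always receives 0. Member $i$ receives
$$r_i(\mathbf a,j)=\begin{cases}1&\text{if }i=j\text{ or }a_j=a_j^*,\\0&\text{otherwise.}\end{cases}$$
The other agents can hold member $i$ to zero by choosing $j\ne i$ and $a_j\ne a_j^*$, so $v_i=0$. The members guarantee $w=(1,\dots,1)$ by playing $\mathbf a^*$. For this prospect, shares equal average payoffs.

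There are finitely many such games. So there is a $T\ge1/\varepsilon$ such that, in all of them and under every outsider strategy, $\operatorname{dist}(s^T,K)\le\varepsilon$ with probability at least $1-\varepsilon$. Divide the first $T$ episodes into consecutive stages of lengths $T_1,\dots,T_k$ with $|T_j-p_jT|\le1$. Let the outsider play $j$ throughout stage $j$, and draw $\mathbf a^*$ uniformly.

Before stage $j$, play depends on $\mathbf a^*$ only through $a_1^*,\dots,a_{j-1}^*$. During stage $j$, member $j$ sees the constant payoff 1. Its actions in that stage are therefore independent of $a_j^*$. Call an episode of stage $j$ a *hit* if $a_j=a_j^*$. The expected fraction of hits is $1/m$, so with probability at least $1/2$ the fraction is at most $\varepsilon$.

Member $i$ receives 1 throughout stage $i$, and in other stages only at hits. Thus $\|s^T-p\|\le2\varepsilon$ with probability at least $1/2$. Since $\varepsilon<1/2$, this event meets the event $\operatorname{dist}(s^T,K)\le\varepsilon$. Hence $\operatorname{dist}(p,K)\le3\varepsilon$. As $\varepsilon$ is arbitrary and $K$ is closed, $p\in K$. □

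A lower bound on shares corresponds to a set that is *upward closed*, meaning that increasing a coordinate of one of its points gives another of its points. Theorems 1 and 3 determine all such bounds.

**Corollary 1.** *For $k\ge2$, a closed, upward closed set $K\subseteq\mathbb R^k$ can be secured if and only if $K\supseteq K_k$. SIP secures all these sets, for all $k$ at once. In particular, $\{s:\max_i s_i\ge c\}$ can be secured if and only if $c\le1/k$.*

The proof of Theorem 3 uses both minimal information and the uniformity in Definition 5. For infinitely many $k$, dropping both would barely change the constant $1/k$, as long as all coalitions are to be protected at once. We show this with the standard extremal example for fractional matchings [9].

**Proposition 1.** *Let $k-1$ be 1 or a prime power. There is a game in which, for every $x\in F$ and $\varepsilon>0$, some coalition of $k$ agents has a prospect $w$ with*
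$$\frac{x_i-v_i}{w_i-v_i}\le\frac1{k-1+1/k}+\varepsilon\qquad\text{for every member }i.$$

*Proof.* The agents are the $N=k^2-k+1$ points of a projective plane of order $k-1$, or of a triangle if $k=2$. There are $N$ lines of $k$ points each. Every point lies on $k$ lines, and any two lines meet.

An agent's action names a line through it and a beneficiary on that line. If all points of a line name that line and the same beneficiary, the beneficiary receives 1. All other payoffs are 0. Then $v_i=0$, since the other agents can name themselves. At most one line can be unanimous, so $\sum_i x_i\le1$.

By averaging, some line $S$ has $h=\sum_{i\in S}x_i\le k/N$. By taking turns as beneficiary, its members can guarantee any positive vector with sum 1. Choose $w_i=(x_i+\varepsilon/k)/(h+\varepsilon)$. Then $x_i/w_i\le h+\varepsilon\le k/N+\varepsilon$. □

Thus, for these $k$, even a fully informed planner could not promise every coalition of size $k$ a largest share above $1/(k-1+1/k)$. Agents who see only their own payoffs and face hostile outsiders obtain $1/k$.

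## 7 Conclusions and Future Work

Security and efficiency describe what an algorithm does for one user and for a whole population of users. We have determined which lower bounds on shares it can promise to the groups in between, in all games and uniformly over the outsiders' strategies. The shares can be made nonnegative with sum at least one, and no stronger bound is possible. One algorithm achieves this for all groups while remaining secure in the mixed-strategy sense and weakly Pareto efficient in self play.

SIP settles what is possible, but it is not a practical method. It enumerates protocols, plans, and lanes, and its runs are astronomically long. It also relies on a common starting time and, in its conferences, on deterministic payoffs. It remains open how quickly collective security can be reached, and whether a rule as simple as the S-algorithm can reach it. Theorem 3 also concerns the class of all games. Larger shares may be attainable in natural subclasses, such as the social dilemmas studied in [7].

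## Appendix A

**Proof of Lemma 5.** Consider one poll in self play. If all bits start at 0, the two joint actions of every trial are equal, and all results are 0.

Suppose instead that some bits are 1 and some are 0 at the start of a trial. Since the game is connected, some agent $j$ with bit 1 influences some agent $i$ with bit 0. Let $\mathbf a,\mathbf a'$ be joint actions that witness this. They differ only in $j$'s action, so the trial consists of $\mathbf a$ followed by $\mathbf a'$ with probability at least $|A|^{-2}$. Agent $i$ then sets its bit to 1.

Bits never return to 0. Divide the trials into $N$ groups of at least $\lfloor n^2/N\rfloor$ each. If some bit starts at 1, then all results are 1 except with probability at most
$$N\left(1-|A|^{-2}\right)^{\lfloor n^2/N\rfloor}.$$
So, outside an event of this probability, every agent's result is the logical OR of the initial bits.

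Take $n$ with $2^n>\max_i m_i$. The conference succeeds if the labels are distinct, every joint action occurs in its first $n$ episodes, and all $O(n^22^n)$ polls return the OR. Its failure probability is therefore at most
$$N^22^{-n}+|A|\left(1-|A|^{-1}\right)^n+O(n^22^n)\,N\left(1-|A|^{-2}\right)^{\lfloor n^2/N\rfloor},$$
which is summable over $n$. □

## References

[1] I. Arieli and Y. Babichenko. Average testing and Pareto efficiency. *Journal of Economic Theory*, 147(6), 2012.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.

[3] R. J. Aumann. The core of a cooperative game without side payments. *Transactions of the American Mathematical Society*, 98, 1961.

[4] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6, 1956.

[5] D. Chakraborty and P. Stone. Convergence, targeted optimality, and safety in multiagent learning. In *Proceedings of the International Conference on Machine Learning*, 2010.

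[6] Y. Cheng, Z. Jiang, K. Munagala, and K. Wang. Group fairness in committee selection. In *Proceedings of the ACM Conference on Economics and Computation*, 2019.

[7] J. W. Crandall and M. A. Goodrich. Satisficing multi-agent learning: A simple but powerful algorithm. Manuscript, October 2008.

[8] T. Demeulemeester and J. Peters. Quantifying core stability relaxations in hedonic games. arXiv:2412.01666, 2024.

[9] Z. Füredi. Maximum degree and fractional matchings in uniform hypergraphs. *Combinatorica*, 1, 1981.

[10] A. Hamed and J. S. Shamma. Distributed learning dynamics for coalitional games. arXiv:2309.06705, 2023.

[11] S. Hart and Y. Mansour. How long to equilibrium? The communication complexity of uncoupled equilibrium procedures. *Games and Economic Behavior*, 69(1), 2010.

[12] J. Hofbauer and K. Sigmund. *Evolutionary Games and Population Dynamics*. Cambridge University Press, 1998.

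[13] R. Karandikar, D. Mookherjee, D. Ray, and F. Vega-Redondo. Evolving aspirations and cooperation. *Journal of Economic Theory*, 80, 1998.

[14] S. T. Kiremitci, A. S. Donmez, and M. O. Sayin. Achieving Pareto optimality in games via single-bit feedback. arXiv:2509.25921, 2025.

[15] S. Li, J. Guo, J. Xiu, R. Xu, X. Yu, J. Wang, A. Liu, Y. Yang, and X. Liu. Byzantine robust cooperative multi-agent reinforcement learning as a Bayesian game. arXiv:2305.12872, 2023.

[16] B. Lucier. Beyond equilibria: Mechanisms for repeated combinatorial auctions. arXiv:0909.5677, 2009.

[17] J. R. Marden, H. P. Young, and L. Y. Pao. Achieving Pareto optimality through distributed learning. *SIAM Journal on Control and Optimization*, 52(5), 2014.

[18] N. Metropolis, A. W. Rosenbluth, M. N. Rosenbluth, A. H. Teller, and E. Teller. Equation of state calculations by fast computing machines. *Journal of Chemical Physics*, 21, 1953.

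[19] R. Powers and Y. Shoham. New criteria and a new algorithm for learning in multi-agent systems. In *Advances in Neural Information Processing Systems 17*, 2004.

[20] B. S. R. Pradelski and H. P. Young. Learning efficient Nash equilibria in distributed systems. *Games and Economic Behavior*, 75(2), 2012.

[21] V. Shah and J. R. Marden. On the fragility of efficiency: Uncoupled learning with a deviant. arXiv:2610.06548, 2026.

[22] X. Sun and Y. Wang. Online security learning in cooperative multi-agent systems under hidden Byzantine attacks. arXiv:2608.06520, 2026.

[23] T. Vu, R. Powers, and Y. Shoham. Learning against multiple opponents. In *Proceedings of the International Joint Conference on Autonomous Agents and Multiagent Systems*, 2006.
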